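# A Two-Way Mirror: The Exact Price of Adaptive Adversaries in Regularized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with rewards in $[-R,R]^K$ and objective $\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$, where $\psi$ is a fixed regularizer. Logarithmic minimax regret is known when the rewards are chosen in advance. We ask what the adversary gains by watching which arms are sampled. For every Legendre regularizer with a continuous positive definite Hessian, we prove that the minimax regret against an adaptive adversary is $(\kappa^{\rm ad}+o(1))\log T$, with $\kappa^{\rm ad}$ an explicit finite-dimensional maximum. This constant is always strictly larger than its oblivious counterpart, and at most four times as large. The factor is ***exactly four*** for the Shannon, Tsallis and Burg entropies. It is also four for the reverse KL-divergence to any reference policy, where $\kappa^{\rm ad}=2\eta R^2(K-1)$. The lower bound uses reward processes whose observed coordinates are exactly independent noise, while their unobserved coordinates amplify the learner's sampling error. The matching algorithm reserves part of the curvature of $\psi$ to absorb that error.

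## 1 Introduction

A regularized bandit learner is scored on its distribution over $K$ arms. A policy $\pi\in\Pi=\Delta_K$ earns $J_\eta(\pi;r)=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$ on a reward vector $r$. In each round $t=1,\dots,T$:

1. The learner selects $\pi_t\in\Pi$, and simultaneously the adversary selects $r_t\in[-R,R]^K$.
2. An arm $i_t\sim\pi_t$ is drawn.
3. The learner earns $J_\eta(\pi_t;r_t)$ and sees only $i_t$ and $r_{t,i_t}$.

The ***regularized regret*** is evaluated on the realized rewards:

$$\mathrm{Reg}(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\{J_\eta(\pi;r_t)-J_\eta(\pi_t;r_t)\}.$$

**Examples of $\psi$.** Common choices are the reverse KL-divergence to a reference policy, used in RLHF, and the Shannon, Tsallis and Burg entropies. Each keeps the optimal policy in the interior of $\Pi$. A good learner therefore never stops randomizing, and an environment that sees its actions receives a steady stream of its random draws.

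**Known results and gaps.** Lee et al. (2026) proved that the minimax regularized regret is $\Theta(\log T)$ for a broad class of separable regularizers. For Shannon entropy, their bounds place the coefficient of $\log T$ between $\frac{7}{32e^2}\eta R^2(K-1)$ and $4\eta R^2K$. Their adversary is oblivious, and their bandit upper bound relies on the hindsight comparator being deterministic. Other recent analyses of KL-regularized bandits assume stochastic rewards (Ji et al., 2026; Wang et al., 2026; Wang and Zhang, 2026).

Without regularization, adaptive adversaries are handled by biasing the reward estimates, which gives bounds of order $\sqrt T$ (Auer et al., 2002; Neu, 2015). Adaptivity defeats plain Exp3 (Dani and Hayes, 2006). It also changes the attainable guarantees for path-length regret (Bubeck et al., 2019), multiclass mistakes (Filmus et al., 2024), and simultaneous static and dynamic regret (Qian and Wei, 2026). We know of no earlier result on its effect on regularized regret.

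**Two minimax values.** An ***oblivious*** adversary fixes $r_1,\dots,r_T$ beforehand. An ***adaptive*** adversary may let $r_t$ depend on $i_1,\dots,i_{t-1}$. For fixed $\psi,\eta,R,K$, let $\mathfrak R^{\rm obl}(T)$ and $\mathfrak R^{\rm ad}(T)$ be the minimax values of $\mathbb E[\mathrm{Reg}(T)]$ against the two classes. Our question is:

*The regularizer forces the learner to randomize. How much is it worth to the adversary to see the outcomes?*

**Contributions.** We determine the answer to leading order, without assuming separability.

- **Adaptive adversaries.** We prove $\mathfrak R^{\rm ad}(T)/\log T\to\kappa^{\rm ad}$, the constant in Eqn. (4) (**Theorems 3.1 and 3.2**).
- **Price of adaptivity.** The limit of $\mathfrak R^{\rm ad}(T)/\mathfrak R^{\rm obl}(T)$ always lies in $(1,4]$, and we characterize when it equals $4$ (**Theorem 4.2**).
- **Standard regularizers.** The limit is $4$ for all four regularizers instantiated by Lee et al. (2026), for every $K$, $\eta$ and reference policy (**Section 5**).

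## 2 Preliminaries

**Assumptions.** Let $K\ge2$ and $\mathcal T=\mathbf 1^\perp$. Derivatives of $\psi$ are taken along $\mathcal T$, so $\nabla\psi(x)\in\mathcal T$. The following holds throughout.

**Assumption 1.** *The regularizer $\psi$ is proper, convex, lower-semicontinuous, and Legendre relative to $\mathrm{aff}(\Pi)$. On $\mathrm{relint}(\Pi)$ it is $C^2$, with $\nabla^2\psi\succ0$ on $\mathcal T$.*

This is weaker than Assumptions 2–4 of Lee et al. (2026). We write $|\cdot|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, $\|\cdot\|_*$ for the nuclear norm, and $B_\psi,B_f$ for Bregman divergences.

**Mirror Geometry.** Define

$$f(w)=\max_{\pi\in\Pi}J_\eta(\pi;w),\qquad \pi(w)=\nabla f(w),\qquad H(w)=\nabla^2f(w).$$

The Legendre property and the inverse function theorem give $f\in C^2(\mathbb R^K)$. The policy $\pi(w)$ is the unique interior solution of $\nabla\psi(\pi)=\eta w$ modulo $\mathbf 1$. We have $H(w)\mathbf 1=0$, and $H(w)=\eta\,\nabla^2\psi(\pi(w))^{-1}$ on $\mathcal T$.

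Let $\mu>0$ be the smallest coordinate of $\pi(w)$ over $w\in[-R,R]^K$, and let $\mathcal X=\{x\in\Pi:\min_ix_i\ge\mu/2\}$. For some $c>0$ and all $\pi\in\Pi$, $w\in[-R,R]^K$,

$$f(w)-J_\eta(\pi;w)=\eta^{-1}B_\psi(\pi,\pi(w))\ \ge\ c\,|\pi-\pi(w)|^2. \tag{1}$$

For the inequality, note that the midpoint $\bar\pi$ of $\pi$ and $\pi(w)$ lies in $\mathcal X$, where $\psi$ is strongly convex, and that $B_\psi(\pi,\pi(w))\ge2B_\psi(\bar\pi,\pi(w))$.

**Sampling Error.** Let $Q$ be a law on $\{-R,R\}^K$ with mean $w$ and covariance $\Sigma$. Draw $v\sim Q$ and, independently, $i\sim\pi(w)$. The centered reward, its importance-weighted estimate, and the sampling error are

$$g=v-w,\qquad \hat g=\frac{g_i}{\pi_i(w)}e_i,\qquad z=g-\hat g. \tag{2}$$

Since $\mathbb E[\hat g\mid v]=g$, the covariances of $\hat g$ and $z$ are

$$N=\mathrm{diag}\Big(\frac{R^2-w_i^2}{\pi_i(w)}\Big),\qquad V=N-\Sigma .$$

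**Definition 2.1.** *With $H=H(w)$, set*

$$\kappa^{\rm obl}=\frac12\max_{w\in[-R,R]^K}\mathrm{tr}(HN), \tag{3}$$

$$\kappa^{\rm ad}=\frac12\max_Q\Gamma(Q),\qquad \Gamma(Q)=\mathrm{tr}(HN)+\mathrm{tr}(HV)+2\big\|V^{1/2}HN^{1/2}\big\|_* . \tag{4}$$

Both objectives are continuous, so the maxima are attained. The quantity $\Gamma(Q)$ is the largest value of $\mathbb E\|X+Z\|_H^2$ over centered random vectors with covariances $N$ and $V$ (Olkin and Pukelsheim, 1982). Thus (4) measures the true reward when the estimate and its error are as positively correlated as their covariances allow.

## 3 Regularized Bandits with an Adaptive Adversary

### 3.1 Asymptotically Exact Regret Bounds

We begin with the lower bound.

**Theorem 3.1** (Lower Bound, Adaptive Adversary)**.** *Under Assumption 1,*

$$\liminf_{T\to\infty}\frac{\mathfrak R^{\rm ad}(T)}{\log T}\ge\kappa^{\rm ad}.$$

*Proof Sketch.* Appendix A contains the complete argument.

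**Step 1: Masked Sources.** We generate rewards from a hidden state that is updated using the sampled arm. The update keeps the state exactly independent of the learner's observations. We call such a process a *masked source*.

**Step 2: From Variance to Regret.** We run the source in blocks of a fixed length $n$, recentering each block at the current average reward. If $S$ is the centered reward sum of one block, block $k$ costs the learner about $\mathbb E\|S\|_H^2/(2nk)$. It remains to make $S$ large.

**Step 3: Reflecting Counters.** Take $R=1$. Give each arm $j$ an independent hidden counter $\theta_j$, uniform on $[L]=\{1,\dots,L\}$. In each round:

- Toss one fair coin $s\in\{-1,1\}$.
- Give arm $j$ reward $s$ if $\theta_j+s\in[L]$, and reward $-s$ otherwise.
- After arm $i$ is sampled, add $s$ to $\theta_i$ if the result stays in $[L]$.

Every learner observes independent fair coins. Yet under i.i.d. sampling, the cumulative reward differences are asymptotically *twice* their importance-weighted estimates. This produces the factor four.

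**Step 4: General Reward Laws.** For general $Q$, a Gaussian hidden state realizes the extremal correlation in (4). □

The upper bound matches this constant.

**Theorem 3.2** (Upper Bound, Adaptive Adversary)**.** *Under Assumption 1, for each $\varepsilon>0$ there are an algorithm, not depending on $T$, and a constant $C_\varepsilon$ such that*

$$\mathbb E[\mathrm{Reg}(T)]\le(\kappa^{\rm ad}+\varepsilon)\log T+C_\varepsilon$$

*for all $T$ and all adaptive adversaries. Hence $\mathfrak R^{\rm ad}(T)/\log T\to\kappa^{\rm ad}$.*

*Proof Sketch.* The details are in Appendix B. We split the curvature as $A_1+A_2\prec\nabla^2\psi$. The learner follows the leader on importance-weighted surrogates with curvature $A_1$. The part $A_2$ controls the sampling error uniformly over comparators. Round $t$ then costs about

$$\frac{\mathrm{tr}(A_1^{-1}N)+\mathrm{tr}(A_2^{-1}V)}{2t}.$$

A suitable split brings the numerator arbitrarily close to $\Gamma(Q)$, and the minimax theorem gives one split that serves all $Q$. □

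### 3.2 Discussions

**Role of the Constant Direction.** Lee et al. (2026) stress that regret depends on rewards only modulo $\mathbf 1$. Bandit observations do not share this invariance, and the counter source exploits the difference. In most rounds it gives all arms the same reward. This costs the learner nothing directly, but it creates sampling error. The rare reflections convert that error into real differences between arms.

**Delayed Observation.** Theorem 3.1 persists if the adversary sees the arms with any fixed delay $D$. Use $D+1$ independent copies of a masked source in rotation. The result is again a masked source, and its sum over $(D+1)n$ rounds consists of $D+1$ independent centered copies of $S$.

**Origins of the Techniques.** Adversaries whose conditional mean follows the running average appear in Takimoto and Warmuth (2000) and Abernethy et al. (2009). Noise shared across arms appears in Gerchinovitz and Lattimore (2016). Up to a sign, our counter rule is the carrier map of the finite-capacity box-ball system (see Croydon and Sasada, 2019), and its independence property is a form of Burke's theorem (Burke, 1956). The Gaussian source is inspired by inconspicuous insider trading (Kyle, 1985) and posterior matching (Shayevitz and Feder, 2011).

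The algorithm is a variant of Follow-the-Approximate-Leader (Hazan et al., 2007). Its analysis uses an auxiliary sequence driven by the noise (Nemirovski et al., 2009) and lets curvature absorb a martingale (Kakade and Tewari, 2008). Our contribution is the construction of masked bandit adversaries and the proof that they match the best curvature split.

## 4 Comparison with an Oblivious Adversary

### 4.1 The Price of Adaptivity

The comparison requires the oblivious constant as a benchmark.

**Proposition 4.1** (Oblivious Benchmark)**.** *Under Assumption 1, $\mathfrak R^{\rm obl}(T)/\log T\to\kappa^{\rm obl}$.*

Appendix C proves this by simplifying the proof of Theorem 3.2 and sharpening the van Trees argument of Lee et al. (2026).

**Theorem 4.2** (Price of Adaptivity)**.** *Under Assumption 1,*

$$\lim_{T\to\infty}\frac{\mathfrak R^{\rm ad}(T)}{\mathfrak R^{\rm obl}(T)}=\frac{\kappa^{\rm ad}}{\kappa^{\rm obl}}\in(1,4].$$

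*The limit equals $4$ if and only if $w=0$ attains the maximum in (3).*

*Proof.* Taking $w=0$ shows $\kappa^{\rm obl}>0$, so the limit exists by the preceding results. Let $Q$ be the product law whose mean attains (3). Then $V=\mathrm{diag}((1-\pi_i)N_{ii})$, so $\mathrm{tr}(HV)>0$ and $\kappa^{\rm ad}>\kappa^{\rm obl}$.

For any $Q$, Cauchy–Schwarz gives $\|V^{1/2}HN^{1/2}\|_*^2\le\mathrm{tr}(HV)\,\mathrm{tr}(HN)$. Therefore

$$\Gamma(Q)\le\Big(\sqrt{\mathrm{tr}(HN)}+\sqrt{\mathrm{tr}(HN)-\mathrm{tr}(H\Sigma)}\Big)^2\le4\,\mathrm{tr}(HN).$$

Suppose the ratio is $4$. A maximizing $Q$ then has $\mathrm{tr}(HN)=2\kappa^{\rm obl}$ and $\mathrm{tr}(H\Sigma)=0$. The first equality excludes point masses. The second forces the support points to differ by multiples of $\mathbf 1$. Hence the support is $\{\pm R\mathbf 1\}$ and $w=a\mathbf 1$ for some $a$. The objective in (3) at $a\mathbf 1$ is $1-a^2/R^2$ times its value at $0$, so $a=0$.

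Conversely, the uniform law on $\{\pm R\mathbf 1\}$ has $w=0$ and $H\Sigma=0$. Then $HV=HN$ and $N^{1/2}HVHN^{1/2}=(N^{1/2}HN^{1/2})^2$, so $\Gamma(Q)=4\,\mathrm{tr}(HN)$. □

### 4.2 Discussions

**Where the Gap Comes From.** The gap needs both bandit feedback and a hindsight comparator. Under full information, concavity of $J_\eta$ lets the learner be deterministic, so adaptivity is useless. If the maximum over comparators is taken outside the expectation, the best comparator is the deterministic policy $\pi(\mathbb E[\frac1T\sum_tr_t])$. The upper bound in Appendix C then applies even to adaptive adversaries.

**Scope.** Our limits hold with $K,R,\eta,\psi$ fixed. We do not claim remainders that are uniform in these parameters.

## 5 Instantiating the Constants

Consider $\psi(\pi)=\sum_i\phi_i(\pi_i)$ with $\phi_i''(x)=c_\psi x^{-p}$ and $1\le p\le2$. Inverting its Hessian on $\mathcal T$ gives

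$$H=\frac{\eta}{c_\psi}\Big(\mathrm{diag}(\pi^p)-\frac{\pi^p(\pi^p)^\top}{\sum_i\pi_i^p}\Big),\qquad \sum_i\frac{H_{ii}}{\pi_i}=\frac{\eta}{c_\psi}\Big(\sum_i\pi_i^{p-1}-\frac{\sum_i\pi_i^{2p-1}}{\sum_i\pi_i^p}\Big).$$

**Reverse KL and Shannon Entropy.** Here $p=c_\psi=1$, and the last sum equals $\eta(K-1)$ at every policy. So $w=0$ attains (3), whatever the full-support reference policy is.

**Tsallis and Burg Entropy.** Chebyshev's sum inequality gives $K\sum_i\pi_i^{2p-1}\ge\sum_i\pi_i^p\sum_i\pi_i^{p-1}$, and concavity gives $\sum_i\pi_i^{p-1}\le K^{2-p}$. Hence $\sum_iH_{ii}/\pi_i\le\eta c_\psi^{-1}(K-1)K^{1-p}$. Equality holds at the uniform policy $\pi(0)$, so $w=0$ again attains (3).

| Regularizer | $\kappa^{\rm obl}/(\eta R^2)$ | $\kappa^{\rm ad}/(\eta R^2)$ |
|---|---|---|
| Shannon, or $D_{\rm KL}(\cdot,\rho)$ | $(K-1)/2$ | $2(K-1)$ |
| Tsallis, $(1-\sum_i\pi_i^\alpha)/(1-\alpha)$, $0<\alpha<1$ | $(K-1)K^{\alpha-1}/(2\alpha)$ | $2(K-1)K^{\alpha-1}/\alpha$ |
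| Burg, $-\sum_i\log\pi_i$ | $(K-1)/(2K)$ | $2(K-1)/K$ |

Each adaptive constant is less than half the coefficient that Lee et al. (2026, Theorem 4.2) guarantee against oblivious adversaries.

**Forward KL.** The factor can be smaller than four. Take $K=2$ and $\psi=D_{\rm KL}(\rho,\cdot)$ with $\rho_1\ne\rho_2$. In terms of $u=\pi_1/\pi_2$, we have $\sum_iH_{ii}/\pi_i=\eta/(\rho_1/u+\rho_2u)$. At $w=0$ we have $u=\rho_1/\rho_2$, which is not a stationary point of this function. Since the factors $R^2-w_i^2$ are stationary at $0$, the point $w=0$ does not attain (3). The ratio is therefore strictly between $1$ and $4$.

## 6 Conclusion

Seeing the sampled arms leaves the order of regularized regret unchanged, but always raises its leading constant. The adversary can align the learner's sampling error with its estimate while revealing nothing that helps predict the next reward. The optimal defense divides the curvature of $\psi$ between these two quantities. For the standard regularizers, the resulting price is exactly four.

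## A Proof of Theorem 3.1: Lower Bound (Adaptive Adversary)

In all appendices we take $R=\eta=1$ and write $J=J_1$. This loses nothing, since replacing $(r,\psi/\eta)$ by $(r/R,\psi/(\eta R))$ divides the regret and both constants by $R$. The symbols $c,C$ denote positive constants that may change between lines and never depend on $T$.

### A.1 Part I. From Masked Sources to Regret

**Definition A.1.** *A **masked source** consists of a law $\nu$ for a hidden state $\theta$, a kernel drawing $v\in[-1,1]^K$ given $\theta$, and, for each arm $i$, a kernel drawing a new state $\theta'$ given $(\theta,v)$. We require that if $\theta\sim\nu$, then for each fixed $i$ the state $\theta'$ has law $\nu$ and is independent of $v_i$. The mean of the source is $\mathbb E[v]$.*

To run the source, draw $\theta_1\sim\nu$ and use the kernel of arm $i_t$ in round $t$. Given the learner's information, $i_t$ is drawn independently of $(\theta_t,v_t)$. By induction, for any learner, $\theta_t$ has law $\nu$ and is independent of everything the learner knows before round $t$. In particular, the conditional mean of $v_t$ is always the mean of the source.

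**Lemma A.2.** *Let a masked source have mean $w^\circ\in(-1,1)^K$, and let $n\ge1$. With arms drawn i.i.d. from $\pi^\circ=\pi(w^\circ)$, put*

$$S=\sum_{t=1}^n(v_t-w^\circ),\qquad \sigma=\frac1{2n}\mathbb E\|S\|^2_{H(w^\circ)}.$$

*Then $\liminf_T\mathfrak R^{\rm ad}(T)/\log T\ge\sigma$.*

*Proof.* **(i) The adversary.** Fix $\tau\in(0,1)$, and set

$$\Delta=\tau(1-\|w^\circ\|_\infty),\qquad k_0=\lceil4K/(\tau\Delta^2)\rceil.$$

Divide time into $m=\lfloor T/n\rfloor$ blocks of length $n$ and a remainder. Let $w_0=w^\circ$, and let $w_k$ be the average reward vector over the first $k$ blocks.

Call block $k$ *active* if $k>k_0$ and $|w_{k-1}-w^\circ|\le\Delta$. In an active block, run a fresh copy of the source and play

$$r_t=w_{k-1}+(1-\tau)(v_t-w^\circ).$$

This is admissible because $|r_{t,i}|\le\Delta+\tau\|w^\circ\|_\infty+1-\tau=1$. In an inactive block play $w_{k-1}$, and in the remainder play $w_m$.

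We may reveal the entire past to the learner at the end of each block. Even then, its conditional expectation of $r_t$ in block $k$ is $w_{k-1}$. Thus $(w_k)$ is a martingale. In an active block with centered source sum $S_k$,

$$w_k-w_{k-1}=\frac{(1-\tau)S_k}{nk},\qquad |w_k-w_{k-1}|\le\frac{2\sqrt K}{k}\le\tau .$$

Hence $\mathbb E|w_k-w^\circ|^2\le4K/k_0$. By Chebyshev's inequality, each block $k>k_0$ is active with probability at least $1-\tau$.

**(ii) Decomposing the regret.** The comparator earns $Tf(w_m)$, and the remainder contributes nonnegative regret. We have the identity

$$mf(w_m)-\sum_{k=1}^mf(w_{k-1})=\sum_{k=1}^mk\{f(w_k)-f(w_{k-1})\}.$$

Together with (1) and the martingale property, it gives

$$\mathbb E[\mathrm{Reg}(T)]\ge\sum_{k=1}^m\mathbb E\Big[nk\,B_f(w_k,w_{k-1})+c\sum_{t\in\text{block }k}|\pi_t-\pi(w_{k-1})|^2\Big]. \tag{5}$$

Every bracket is nonnegative.

**(iii) One active block.** Condition on the history before an active block $k$. Below, $\omega$ denotes deterministic quantities that vanish as $\tau\to0$, uniformly in $k$ and the learner. The segment $[w_{k-1},w_k]$ lies within $2\tau$ of $w^\circ$, and $S_k$ is bounded. Continuity of $H$ gives

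$$nk\,B_f(w_k,w_{k-1})\ge\frac1k\Big(\frac{\|S_k\|^2_{H(w^\circ)}}{2n}-\omega\Big).$$

In each round, maximally couple $i_t\sim\pi_t$ with an arm $i_t^\circ\sim\pi^\circ$. The arms $i_t^\circ$ are i.i.d. and independent of the source's randomness. A second run with these arms and the same randomness has the same sum unless some $i_t\ne i_t^\circ$. Therefore

$$\frac{\mathbb E\|S_k\|^2_{H(w^\circ)}}{2n}\ge\sigma-C\,\mathbb E\sum_t|\pi_t-\pi^\circ|\ge\sigma-\omega-C\,\mathbb E\sum_t|\pi_t-\pi(w_{k-1})|.$$

Since $cx^2-Cx/k\ge-C^2/(4ck^2)$, the bracket in (5) has conditional expectation at least $(\sigma-\omega)/k-C/k^2$.

Summing over $k$ shows that the lower limit is at least $(1-\tau)\max\{\sigma-\omega,0\}$. Let $\tau\to0$. □

### A.2 Part II. Reflecting Counters

This part already proves Theorem 3.1 whenever $\kappa^{\rm ad}=4\kappa^{\rm obl}$.

**(i) The counters are masked.** Use the rule in Step 3 of Section 3.1. The hidden state consists of the counters and the current coin, which is redrawn every round. For the sampled arm, the map $(\theta_i,s)\mapsto(\theta_i',v_i)$ is the cycle

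$$(1,+)\to(2,+)\to\dots\to(L,+)\to(L,-)\to\dots\to(1,-)\to(1,+).$$

It preserves the uniform law on $[L]\times\{\pm1\}$, and the other counters are untouched. The new state is therefore uniform and independent of $v_i$. This is a masked source with mean $0$.

**(ii) Their variance.** Draw arms i.i.d. from $\pi=\pi(0)$, and let $\chi_{t,j}=s_t\mathbb 1\{\theta_{t,j}+s_t\notin[L]\}$. Then

$$v_{t,j}=s_t-2\chi_{t,j},\qquad \theta_{t+1,j}-\theta_{t,j}=\mathbb 1\{i_t=j\}(s_t-\chi_{t,j}).$$

Summing over $t\le n$ gives

$$S_j=\sum_ts_t-\frac2{\pi_j}\sum_t\mathbb 1\{i_t=j\}s_t+\frac{2(\theta_{n+1,j}-\theta_{1,j})}{\pi_j}-2\sum_t\Big(1-\frac{\mathbb 1\{i_t=j\}}{\pi_j}\Big)\chi_{t,j}.$$

The third term is $O(L)$. The fourth is a martingale with variance $O(n/L)$, because $\mathbb P(\chi_{t,j}\ne0)=1/L$. With $L=\lceil n^{1/3}\rceil$, both are $o(\sqrt n)$ in $L^2$.

The first term does not depend on $j$, so $H(0)$ annihilates it. The second is a sum of independent centered vectors, each with covariance $4\,\mathrm{diag}(1/\pi_j)$. Hence

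$$\frac1n\mathbb E\|S\|^2_{H(0)}\to4\sum_j\frac{H_{jj}(0)}{\pi_j(0)} .$$

### A.3 Part III. A Gaussian Source for General $Q$

Since $\Gamma$ is continuous, it suffices to treat $Q$ of full support. Theorem 3.1 then follows from Lemma A.2 and the next lemma.

**Lemma A.3.** *Let $Q$ have full support and mean $w$. There is a sequence of masked sources with mean $w$, and block lengths $n$, along which $\liminf\frac1n\mathbb E\|S\|_{H(w)}^2\ge\Gamma(Q)$ under i.i.d. sampling from $\pi(w)$.*

*Proof.* Write $\pi=\pi(w)$ and $H=H(w)$. Let $\mathbb E_0$ be expectation under $(v,i)\sim Q\otimes\pi$, and use the notation (2).

**(i) The target correlation.** Full support gives $\Sigma\succ0$. It also gives $V\succ0$. Indeed, if $\langle u,z\rangle=0$ identically, then $u_ig_i/\pi_i$ is the same for all $i$, for each $v$. Flipping a single coordinate $v_i$ then shows $u_i=0$.

By the singular value decomposition, there is an orthogonal $U$ with $\mathrm{tr}(UV^{1/2}HN^{1/2})=\|V^{1/2}HN^{1/2}\|_*$. Put $y=N^{1/2}UV^{-1/2}z$. Then

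$$\mathbb E_0[yy^\top]=N,\qquad \mathbb E_0\|z+y\|_H^2=\Gamma(Q).$$

Define

$$\xi=y-\hat g,\qquad \Lambda=-\mathbb E_0[\hat g\xi^\top],\qquad \beta=\Lambda^\top\Sigma^{-1}g,$$

$$M=-\tfrac12\xi\xi^\top-\xi\beta^\top-\tfrac12(\Lambda-\Lambda^\top).$$

Here $\xi$ and $M$ are functions of $(v,i)$, while $\beta$ depends only on $v$. Note that $g+\xi=z+y$.

Expanding $\mathbb E_0[(\hat g+\xi)(\hat g+\xi)^\top]=N$ gives $\mathbb E_0[\xi\xi^\top]=\Lambda+\Lambda^\top$. Using also $\mathbb E_0[\hat gg^\top]=\Sigma$, we get

$$\mathbb E_0[g\beta^\top]=\mathbb E_0[\hat g\beta^\top]=\Lambda,\qquad \mathbb E_0[M+\xi\beta^\top]=-\Lambda. \tag{6}$$

In particular $\mathbb E_0[\hat g(\xi+\beta)^\top]=0$. Row $i$ of this identity says that $\xi(v,i)+\beta(v)$ is orthogonal to $g_i$ under $Q$. This vector is also centered, being linear in $g$. Because $v_i$ takes only two values,

$$\mathbb E_Q[\xi(v,i)+\beta(v)\mid v_i]=0\qquad\text{for every }i. \tag{7}$$

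**(ii) Constructing the source.** Let $\delta>0$ be small and $L=\log(1/\delta)$. The notation $\tilde O$ hides fixed powers of $L$ and constants depending on $Q,\psi,K$.

Let $\theta\sim\mathcal N(0,I_K)$, with density $\varphi$, and put $\bar\theta=\theta\,\mathbb 1\{|\theta|\le L\}$. Draw $v$ according to

$$\mathbb P(v\mid\theta)=Q(v)\big(1+\delta\langle\bar\theta,\beta(v)\rangle\big).$$

This is a probability law for small $\delta$. By symmetry of $\bar\theta$, the marginal law of $v$ is $Q$. When arm $i$ is sampled, propose the new state

$$\theta^+=\theta+\delta\xi+\delta^2M\theta.$$

Fix $i$, $v$ and $|u|\le L-1$. The preimage of $\theta^+=u$ is $\theta=u-\delta\xi-\delta^2Mu+\tilde O(\delta^3)$, which has norm at most $L$. The joint density of $(\theta^+,v)$ is $\varphi(u)Q(v)$ times the product of three factors:

$$\begin{aligned}
\varphi(\theta)/\varphi(u)&=1+\delta\langle u,\xi\rangle+\delta^2\big(u^\top Mu+\tfrac12\langle u,\xi\rangle^2-\tfrac12|\xi|^2\big)+\tilde O(\delta^3),\\
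1+\delta\langle\theta,\beta\rangle&=1+\delta\langle u,\beta\rangle-\delta^2\langle\xi,\beta\rangle+\tilde O(\delta^3),\\
\det(I+\delta^2M)^{-1}&=1-\delta^2\,\mathrm{tr}M+O(\delta^4).
\end{aligned}$$

Their product is

$$1+\delta\langle u,\xi+\beta\rangle+\delta^2(u^\top Wu-\mathrm{tr}W)+\tilde O(\delta^3),\qquad W=M+\tfrac12\xi\xi^\top+\xi\beta^\top .$$

The matrix $W$ is antisymmetric, so the second-order term vanishes. By (7), the first-order term vanishes after averaging over $v$ given $v_i$.

Thus, given $v_i$, the proposal has density $\varphi(u)(1+\tilde O(\delta^3))$ on $|u|\le L-1$. The Gaussian mass outside this ball is $O(\delta^3)$. So the conditional law of $\theta^+$ is within total variation distance $\tilde O(\delta^3)$ of $\mathcal N(0,I_K)$.

For each $(i,v_i)$, obtain $\theta'$ from $\theta^+$ by a maximal coupling with $\mathcal N(0,I_K)$. Then $\theta'$ is exactly standard Gaussian and independent of $v_i$, and $\mathbb P(\theta'\ne\theta^+)=\tilde O(\delta^3)$. We have constructed a masked source with mean $w$.

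**(iii) Its variance.** Run the source for $n=\lceil\delta^{-5/2}\rceil$ rounds with arms i.i.d. from $\pi$. Let $\mathbb E_t$ condition on the past and on $\theta_t$, and define the uniformly bounded vectors

$$X_t=g_t+\xi_t+\delta M_t\bar\theta_t .$$

Under $\mathbb E_t$, the pair $(v_t,i_t)$ has density $1+\delta\langle\bar\theta_t,\beta\rangle$ with respect to $Q\otimes\pi$. By (6),

$$\mathbb E_tX_t=\delta\,\mathbb E_0[g\beta^\top+\xi\beta^\top+M]\,\bar\theta_t+\tilde O(\delta^2)=\tilde O(\delta^2).$$

Also $\mathbb E_t\|X_t\|_H^2=\Gamma(Q)+\tilde O(\delta)$. So $X=\sum_{t\le n}X_t$ is a martingale with bounded increments, plus a drift of size $\tilde O(n\delta^2)=o(\sqrt n)$. Orthogonality of increments and Azuma's inequality give

$$\mathbb E\|X\|_H^2=n(\Gamma(Q)+o(1)),\qquad \mathbb E|X|^4=O(n^2).$$

Let $E$ be the event that, in all $n$ rounds, $|\theta_t|\le L$ and the proposal is kept. Each $\theta_t$ is standard Gaussian, so $\mathbb P(E^c)=\tilde O(n\delta^3)\to0$. On $E$, the state updates telescope to

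$$S=X-(\theta_{n+1}-\theta_1)/\delta .$$

The last term has second moment at most $4K/\delta^2=o(n)$. Cauchy–Schwarz gives $\mathbb E[|X|^2\mathbb 1_{E^c}]=o(n)$. Therefore $\mathbb E[\|S\|_H^2\mathbb 1_E]=n(\Gamma(Q)+o(1))$ as $\delta\to0$. □

## B Proof of Theorem 3.2: Upper Bound (Adaptive Adversary)

Constants in this appendix may depend on $\varepsilon$. For a positive definite operator $A$ on $\mathcal T$, we extend $A^{-1}$ by zero on $\mathbf 1$.

### B.1 Splitting the Curvature

Call $\vartheta=(A_1,A_2,b,\ell)$ *admissible at* $x\in\mathcal X$ if $b\in\mathbb R$, $\ell\in\mathcal T$, and, on $\mathcal T$,

$$A_1\succ0,\qquad A_2\succ0,\qquad A_1+A_2\prec\nabla^2\psi(x).$$

For a reward vector $r$, put $g=r-\nabla\psi(x)-b\mathbf 1$ and $\hat g=g_ie_i/x_i$, and define

$$\Phi(x,\vartheta,r)=\tfrac12\,\mathbb E_{i\sim x}\Big[\|\hat g\|^2_{A_1^{-1}}+\|g-\hat g\|^2_{A_2^{-1}}\Big]-\langle\ell,g\rangle .$$

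The map $(u,A)\mapsto\|u\|^2_{A^{-1}}$ is jointly convex, and $\langle\ell,g\rangle$ does not involve $b$. Hence $\Phi$ is convex in $\vartheta$, and separately convex in $r$.

**Lemma B.1.** *There is a Lipschitz map $x\mapsto\vartheta(x)$ on $\mathcal X$, admissible at each $x$, such that $\Phi(x,\vartheta(x),r)\le\kappa^{\rm ad}+\varepsilon$ for all $r\in[-1,1]^K$.*

*Proof.* Fix $x$. The function $\mathbb E_{r\sim Q}\Phi$ is continuous and convex on the convex set of admissible $\vartheta$. It is linear on the compact simplex of laws $Q$ on $\{\pm1\}^K$. The minimax theorem (Sion, 1958) gives

$$\inf_\vartheta\max_{r\in\{\pm1\}^K}\Phi=\sup_Q\inf_\vartheta\mathbb E_Q\Phi .$$

Let $Q$ have mean $w$. If $w\ne\nabla\psi(x)$ modulo $\mathbf 1$, varying $\ell$ makes the inner infimum $-\infty$. Otherwise $x=\pi(w)$, and we choose $b$ so that $g=r-w$. Then

$$2\,\mathbb E_Q\Phi=\mathrm{tr}(A_1^{-1}N)+\mathrm{tr}(A_2^{-1}V).$$

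For $\tau>0$ and $Y\succ0$ on $\mathcal T$, take

$$A_1^{-1}=(1+\tau)H^{1/2}(I+Y)H^{1/2},\qquad A_2^{-1}=(1+\tau)H^{1/2}(I+Y^{-1})H^{1/2}.$$

Since $(I+Y)^{-1}+(I+Y^{-1})^{-1}=I$, we have $A_1+A_2=\nabla^2\psi(x)/(1+\tau)$, which is admissible.

On $\mathcal T$, let $\tilde N=H^{1/2}NH^{1/2}+\tau I$ and $\tilde V=H^{1/2}VH^{1/2}+\tau I$. As in the variational formula for matrix fidelity (see Bhatia et al., 2019), choose

$$Y=\tilde N^{-1/2}P\tilde N^{-1/2},\qquad P=(\tilde N^{1/2}\tilde V\tilde N^{1/2})^{1/2}.$$

Then $\mathrm{tr}(Y\tilde N)=\mathrm{tr}(Y^{-1}\tilde V)=\mathrm{tr}P$, so

$$2\,\mathbb E_Q\Phi\le(1+\tau)\{\mathrm{tr}(HN)+\mathrm{tr}(HV)+2\,\mathrm{tr}P\}.$$

At $\tau=0$, the matrix $P^2$ has the same nonzero eigenvalues as $N^{1/2}HVHN^{1/2}$. The right side therefore tends to $\Gamma(Q)\le2\kappa^{\rm ad}$ as $\tau\to0$.

Hence some admissible $\vartheta_x$ satisfies $\Phi(x,\vartheta_x,r)<\kappa^{\rm ad}+\varepsilon$ at every vertex $r$. Admissibility and these finitely many strict inequalities persist in a neighborhood of $x$. Cover $\mathcal X$ by finitely many such neighborhoods, and average their parameters using a Lipschitz partition of unity. Convexity in $\vartheta$ preserves the inequalities, and convexity in $r$ extends them to the cube. □

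For $j=1,2$ and a scale $h>0$, define the surrogate divergences

$$D_j(x,x')=h^2\Big(\sqrt{1+\|x-x'\|^2_{A_j(x')}/h^2}-1\Big).$$

Derivatives of $D_j$ refer to its first argument.

**Lemma B.2.** *For some $h,\gamma>0$ and all $x,x'\in\mathcal X$,*

$$D_1(x,x')+D_2(x,x')+\gamma|x-x'|^2\le B_\psi(x,x'). \tag{8}$$

*Moreover, $\nabla^2D_j\succeq cI$ on $\mathcal T$, the map $\nabla^2D_j$ is Lipschitz on $\mathcal X^2$, and $\nabla^2D_j(x,x)=A_j(x)$.*

*Proof.* Write $u=x-x'$, $A=A_j(x')$ and $q=(1+\|u\|_A^2/h^2)^{1/2}$. Then

$$\nabla^2D_j=\frac Aq-\frac{Auu^\top A}{h^2q^3}\succeq\frac A{q^3},$$

which gives the last three claims for any fixed $h$. Also $D_j\le\min\{\frac12\|u\|_A^2,\ h\|u\|_A\}$.

By compactness, choose $\gamma$ with $A_1+A_2+4\gamma I\preceq\nabla^2\psi$ on $\mathcal X$. Uniform continuity gives $d>0$ such that $B_\psi(x,x')\ge\frac12\|u\|^2_{\nabla^2\psi(x')}-\gamma|u|^2$ whenever $|u|\le d$. This proves (8) for such $u$. If $|u|>d$, then $B_\psi(x,x')\ge2\gamma|u|^2$, while $D_1+D_2\le Ch|u|\le\gamma|u|^2$ once $h$ is small. □

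### B.2 The Algorithm and Its Regret

**Algorithm 1.** Start at any $x_1\in\mathcal X$. In round $t$, play $\pi_t=x_t$. Put

$$g_t=r_t-\nabla\psi(x_t)-b(x_t)\mathbf 1,\qquad \hat g_t=\frac{g_{t,i_t}}{x_{t,i_t}}e_{i_t}.$$

The learner can compute $\hat g_t$ from its observation. It updates

$$x_{t+1}=\arg\max_{x\in\mathcal X}F_t^1(x),\qquad F^1_t(x)=\sum_{s\le t}\{\langle\hat g_s,x-x_s\rangle-D_1(x,x_s)\}.$$

**(i) Decomposition.** For the analysis only, let $z_t=g_t-\hat g_t$ and

$$F^2_t(x)=\sum_{s\le t}\{\langle z_s,x-x_s\rangle-D_2(x,x_s)\}.$$

The hindsight comparator $x^\star=\pi(\frac1T\sum_tr_t)$ has all coordinates at least $\mu$. Put $d_t=|x_t-x^\star|$. By (8), on every sample path,

$$\mathrm{Reg}(T)=\sum_t\{\langle g_t,x^\star-x_t\rangle-B_\psi(x^\star,x_t)\}\le\max_{\mathcal X}F^1_T+\max_{\mathcal X}F^2_T-\gamma\sum_td_t^2. \tag{9}$$

**(ii) One-step stability.** Fix $j\in\{1,2\}$ and drop it from the notation. Write $u_t=\hat g_t$ if $j=1$ and $u_t=z_t$ if $j=2$. These vectors are uniformly bounded.

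With $F_0=0$, let $y_t$ maximize $G_t=F_{t-1}-D(\cdot,x_t)$ over $\mathcal X$. For $j=1$ we have $y_t=x_t$, because $x_t$ maximizes both terms.

The function $G_t$ is $ct$-strongly concave, and $F_t=G_t+\langle u_t,\cdot-x_t\rangle$. So the maximizer $y'$ of $F_t$ satisfies $|y'-y_t|\le C/t$. Taylor's theorem and first-order optimality of $y_t$ give

$$G_t(y')\le G_t(y_t)-\frac t2\|y'-y_t\|^2_{\bar A},\qquad \bar A=\frac1t\sum_{s\le t}\nabla^2D(\tilde y,x_s),$$

for some $\tilde y\in[y_t,y']$. Maximizing the resulting quadratic yields

$$\max F_t\le\max F_{t-1}-D(y_t,x_t)+\langle u_t,y_t-x_t\rangle+\frac1{2t}\|u_t\|^2_{\bar A^{-1}} .$$

Let $a_t=\frac1t\sum_{s\le t}|x_s-x_t|$. By Lemma B.2,

$$\|\bar A^{-1}-A(x_t)^{-1}\|\le C\big(t^{-1}+|y_t-x_t|+a_t\big),\qquad D(y_t,x_t)\ge c|y_t-x_t|^2 .$$

The negative term absorbs $C|y_t-x_t|/t$ at a cost of $C/t^2$. Hence

$$\max F_t-\max F_{t-1}\le\langle u_t,y_t-x_t\rangle+\frac{\|u_t\|^2_{A(x_t)^{-1}}}{2t}+C\Big(\frac{a_t}t+\frac1{t^2}\Big). \tag{10}$$

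**(iii) Taking expectations.** Condition on the past and on $r_t$. The points $x_t,y_t$ are then fixed, and $\hat g_t$ has mean $g_t$. So the inner product in (10) vanishes for $j=1$ and has mean zero for $j=2$.

By Lemma B.1, the two quadratic terms together have conditional mean at most $(\kappa^{\rm ad}+\varepsilon+\langle\ell(x_t),g_t\rangle)/t$. In expectation we may replace $g_t$ here by $\hat g_t$. Summing (10) and substituting into (9),

$$\mathbb E[\mathrm{Reg}(T)]\le(\kappa^{\rm ad}+\varepsilon)\log T+C+\mathbb E\sum_t\Big\{\frac{\langle\ell(x_t),\hat g_t\rangle}t+\frac{Ca_t}t-\gamma d_t^2\Big\}. \tag{11}$$

**(iv) The last sum is bounded on every path.** Since $a_t\le d_t+\frac1t\sum_{s\le t}d_s$, we have $\sum_ta_t/t\le3\sum_td_t/t$.

Let $\hat S_t$ be the projection of $\sum_{s\le t}\hat g_s$ onto $\mathcal T$. We claim that for $t<T$,

$$|\hat S_t|\le C\sum_{s\le t}(d_{t+1}+d_s).$$

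If $x_{t+1}$ is in the relative interior of $\mathcal X$, stationarity gives $\hat S_t=\sum_{s\le t}\nabla D_1(x_{t+1},x_s)$. The claim follows because $|\nabla D_1(x,x')|\le C|x-x'|$. Otherwise some coordinate of $x_{t+1}$ equals $\mu/2$. Then $d_{t+1}\ge\mu/2$, and the trivial bound $|\hat S_t|\le Ct$ suffices.

The Lipschitz property of $\ell$ and summation by parts now give

$$\sum_t\frac{\langle\ell(x_t),\hat g_t\rangle}t\le C\sum_t\frac{d_t}t+\Big\langle\ell(x^\star),\ \frac{\hat S_T}T+\sum_{t<T}\frac{\hat S_t}{t(t+1)}\Big\rangle\le C+C\sum_t\frac{d_t}t .$$

The sum in (11) is therefore at most

$$C+\sum_t\Big(\frac{Cd_t}t-\gamma d_t^2\Big)\le C+\sum_{t\ge1}\frac{C^2}{4\gamma t^2}<\infty.$$

This proves Theorem 3.2. □

## C Proof of Proposition 4.1: Oblivious Benchmark

**(i) Upper bound.** Repeat Appendix B with $A_2$, $D_2$ and $F^2$ deleted. In Lemma B.1, take $A_1^{-1}=(1+\tau)H$. Then $2\,\mathbb E_Q\Phi=(1+\tau)\mathrm{tr}(HN)$, so the lemma holds with $\kappa^{\rm obl}$.

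In (9), the term $\max F_T^2$ is replaced by $\sum_t\langle z_t,x^\star-x_t\rangle$. This has mean zero because $x^\star$ is deterministic. All remaining steps are unchanged.

**(ii) Lower bound.** Fix $w^\circ\in(-1,1)^K$ and $\varepsilon\in(0,1)$, and write $H^\circ=H(w^\circ)$, $\pi^\circ=\pi(w^\circ)$. Choose a small box centered at $w^\circ$ on which

$$H(w)\succeq(1-\varepsilon)H^\circ,\qquad \pi_i(w)\le(1+\varepsilon)\pi_i^\circ,\qquad 1-w_i^2\ge(1-\varepsilon)\big(1-(w_i^\circ)^2\big).$$

Following Lee et al. (2026), draw $w$ from the product cosine-squared prior on this box. Given $w$, draw all rewards independently in $\{\pm1\}$ with means $w_i$. Let $\hat w_t$ be the learner's posterior mean before round $t$.

Comparing with the policy $\pi(w)$ gives

$$\mathbb E[\mathrm{Reg}(T)]\ge\mathcal B:=\sum_t\mathbb E[f(w)-J(\pi_t;w)]\ge\sum_t\mathbb E[f(w)-f(\hat w_t)]\ge\frac{1-\varepsilon}2\sum_t\mathbb E\|w-\hat w_t\|^2_{H^\circ}.$$

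For this experiment, the matrix van Trees inequality (Gill and Levit, 1995; Lee et al., 2026, Lemma B.1 and Appendix D.1) states that

$$\mathbb E[(w-\hat w_t)(w-\hat w_t)^\top]\succeq\mathrm{diag}\Big(\frac1{I_{t,i}+I_0}\Big),\qquad I_{t,i}=\mathbb E\sum_{s<t}\frac{\pi_{s,i}}{1-w_i^2},$$

where $I_0<\infty$ is the Fisher information of one coordinate of the prior.

We now use the fact that a low-regret learner cannot choose its sampling proportions freely. By (1) and Cauchy–Schwarz,

$$\mathbb E\sum_{s<t}\pi_{s,i}\le(1+\varepsilon)t\pi_i^\circ+\sqrt{t\mathcal B/c}.$$

If $\mathcal B\ge\kappa^{\rm obl}\log T$, there is nothing to prove. Otherwise, uniformly over $\log^2T\le t\le T$,

$$I_{t,i}+I_0\le(1+o(1))\,\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{t\pi_i^\circ}{1-(w_i^\circ)^2}.$$

Summing over these $t$ gives

$$\mathcal B\ge(1-o(1))\,\frac{(1-\varepsilon)^2}{2(1+\varepsilon)}\sum_i\frac{\big(1-(w_i^\circ)^2\big)H^\circ_{ii}}{\pi_i^\circ}\,\log T .$$

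Letting $\varepsilon\to0$ and taking the supremum over $w^\circ$ completes the proof. □
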